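# Randomness is necessary for the non-Euclidean gain of accelerated directional search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function on $\mathbb R^n$ whose gradient is $L$-Lipschitz in the 2-norm and which has a minimizer of $p$-norm at most $R$, $1\le p\le2$. For $p=1$, accelerated descent along random directions has expected error $O(LR^2n\ln^2 n/N^2)$ after $N$ directional derivatives. We show that this rate cannot be derandomized. For $n\ge n_0$ and $N\le cn^2$, where $n_0$ and $c$ are absolute constants, every deterministic method has worst-case error at least $cLR^2/(1+N/n)^{1+2/p}$. This holds already for quadratics, even if a query may be any linear functional of the objective. Known first-order methods, with each gradient assembled from $n$ queries, attain the bound up to logarithmic factors, and on quadratics up to a constant depending on $p$. Lower bounds are also given for strongly convex problems and for other norms.

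*Keywords:* directional search, convex optimization, lower complexity bounds, deterministic methods, non-Euclidean prox-structure, resisting oracle.

## 1. Introduction

In [1], Vorontsova, Gasnikov and Gorbunov proposed an accelerated descent along random directions (ACDS) that couples a Euclidean gradient step with a non-Euclidean mirror step. When the 1-norm and the 2-norm of the solution are comparable, it needs about $\sqrt n$ times fewer queries than the Euclidean method of [2]. Put $K=LR^2/\varepsilon$, where $R$ bounds the 1-norm of the solution and $\varepsilon$ is the accuracy. Then ACDS uses $O(\sqrt{nK}\ln n)$ queries. A lower bound $\Omega(\sqrt{nK})$ for randomized methods with exact function values was recently proved in [3] for $32n\le K\le n^3$.

The authors of [1] consider only random directions, on the ground that deterministic descents need randomization to reach better estimates. They also compare ACDS with the lower bound $K^{1/3}$ on the number of full gradients [4], whose attainability was a question of Nemirovski. That question has since been answered positively, up to logarithms [5–7]. A deterministic method can therefore solve the problem with about $nK^{1/3}$ scalar queries. For $n\ll K\ll n^3$ this leaves a polynomial gap between $\sqrt{nK}$ and $nK^{1/3}$. In the Euclidean setting there is no such gap: by [3], randomization does not change the order of the complexity at moderate accuracy.

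The present paper closes the gap. For $n$ and $K$ above absolute constants and $K\le n^3$, every deterministic method needs $\Omega(nK^{1/3})$ queries. More generally, for every $p\in[1,2]$ and every budget up to order $n^2$, the best deterministic strategy is, up to logarithms, to compute full gradients. We know of no earlier lower bound for this class in which the dimension multiplies $K^{1/3}$. Deterministic lower bounds are known for nonsmooth Euclidean problems [8] and for nonconvex problems with small curvature trace [9].

A bound $\Omega(n)$ is easy. As is classical in the theory of widths [10], the kernel of $n/2$ linear measurements contains a unit vector with one large coordinate. The difficulty is to hide such a vector $T$ times in succession. The method makes about $nT$ measurements, so there may be no direction orthogonal to all of them, and each hidden vector forces a correction of the Hessian. At the same time, the smallest eigenvalue of the Hessian has order $T^{-2}$, which is much smaller than the corrections.

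The main idea is to let the corrections change the coordinates in which the hard function is written, while its tridiagonal form is preserved exactly. The construction uses the resisting oracle of [11] and the quadratic chain of [12]. To keep the sum of the corrections small, we freeze directions in which it has become large. This device comes from discrepancy theory [13, 14].

Section 3 states the tight rates, Section 4 gives the construction, and Section 5 draws further consequences. The proofs of the lemmas and of Theorem 2 are in the Appendix.

## 2. Problem statement

Consider the problem
$$
f(x)\to\min_{x\in\mathbb R^n}. \tag{1}
$$
Let $1\le p\le2$ and $1/p+1/q=1$. The class $\mathcal F_p(L,R)$ consists of the convex functions that satisfy
$$
\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2
$$
and have a minimizer $x_*$ with $\|x_*\|_p\le R$.

A *query* is an arbitrary real linear functional of $f$, and it is answered exactly. Values and directional derivatives are examples. A *deterministic method* chooses each of $N$ queries as a function of the earlier answers, and then outputs a point $\hat x\in\mathbb R^n$. Its time and memory are not restricted. Put
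$$
\mathcal E_p(N)=\inf_{\text{deterministic methods}}\ \sup_{f\in\mathcal F_p(L,R)}\big(f(\hat x)-f(x_*)\big).
$$
Define $\mathcal E_p^{\rm quad}(N)$ in the same way, with the supremum taken over the quadratics in the class.

The letters $c$, $C$, $n_0$ denote positive absolute constants, which may change from line to line. Constants $c_0,C_1,C_2$ are fixed.

The theorem of [1], with a standard prox-function for the $p$-norm, says that after $N$ derivatives along random directions the output of ACDS satisfies
$$
\mathbb E f(\hat x)-f(x_*)\le C\,\frac{LR^2\,n^{1+2/q}\ln^2n}{N^2}\qquad(n\ge8). \tag{2}
$$
In Section 4 we prove the estimate
$$
\mathcal E_p(N)\ \ge\ \mathcal E_p^{\rm quad}(N)\ \ge\ \frac{c\,LR^2}{(1+N/n)^{1+2/p}}\qquad(n\ge n_0,\ \ N\le cn^2). \tag{3}
$$

We need some notation. Symmetric matrices carry the Frobenius inner product and norm $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$ is the spectral norm. The orthogonal projector onto a subspace $E$ of vectors or matrices is $P_E$. The coordinate vectors are $e_i$, and $u\odot v=uv^\top+vu^\top$. For a subspace $\mathcal N$ of symmetric matrices put
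$$
\ell_{\mathcal N}(u)=\frac1n\sum_{i=1}^n\|P_{\mathcal N}(u\odot e_i)\|_F^2 .
$$
This quantity describes how much the measurements in $\mathcal N$ reveal about the product of an unknown matrix with $u$. A random vector $y$ is called *$A$-spread* if $\mathbb E\,yy^\top\preceq (A/n)I$.

**Lemma 1.** *If $y$ is $A$-spread and $u$ is fixed, then*
$$
\mathbb E\|P_{\mathcal N}(u\odot y)\|_F^2\le A\,\ell_{\mathcal N}(u),\qquad 
\mathbb E\,\ell_{\mathcal N}(y)\le \frac{4A\dim\mathcal N}{n^2}.
$$

## 3. Nemirovski's problem for scalar queries

The following upper bounds are known for deterministic minimization of an $L$-smooth convex function over the $p$-ball of radius $R$, with $M\ge1$ evaluations of the function and its gradient.

- For $p=1$, the error is at most $2^{35}LR^2\ln(2M)\ln(2n)/M^3$ [5, Theorem 1].
- For $1\le p<2$ and $M\le n$, the error is $LR^2/M^{1+2/p}$ up to polylogarithmic factors and a constant depending on $p$ [6, Theorem 1 and the deterministic variant described after it].
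- For quadratics and $1\le p<2$, the error is $O_p(LR^2/M^{1+2/p})$ [5, Section H]. The case $p=1$ is due to [7].
- For $p=2$, the fast gradient method has error $O(LR^2/M^2)$ [12].

One evaluation costs $n+1$ queries, so we may take $M=\lfloor N/(n+1)\rfloor$. If $M=0$, the point $\hat x=0$ has error at most $LR^2/2$. Together with (3), these bounds give the main result.

**Theorem 1.** *Fix $p\in[1,2]$. For $n\ge n_0$ and $N\le cn^2$,*
$$
\mathcal E_p^{\rm quad}(N)=\Theta_p\!\left(\frac{LR^2}{(1+N/n)^{1+2/p}}\right),\qquad
\mathcal E_p(N)=\widetilde\Theta_p\!\left(\frac{LR^2}{(1+N/n)^{1+2/p}}\right).
$$
*The tilde hides powers of $\ln n$ in the upper bound only. The constant in the lower bounds does not depend on $p$.*

To interpret the theorem, take $p=1$ and measure the budget in gradients, $M=N/n$. Up to logarithms, (2) reads $LR^2/(nM^2)$. It is observed in [1] that this agrees with the first-order lower bound $LR^2/M^3$ when $M\simeq n$. For $M\ll n$ it lies far below that bound.

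There were two possible explanations. A directional method can spread $n$ queries over $n$ different points, and it can choose them at random. By Theorem 1, the first freedom alone gains at most logarithmic factors. For general $p$ and $n\le N\le cn^2$, the deterministic error exceeds the guarantee (2) by a factor of at least
$$
c\,(n^2/N)^{2/p-1}/\ln^2n .
$$
For example, when $p=1$ and $K=n$, ACDS needs $O(n\ln n)$ queries, while every deterministic method needs $\Omega(n^{4/3})$.

## 4. Justification of estimate (3)

Call a norm $\|\cdot\|$ on $\mathbb R^n$ *admissible* if there is a random vector $\chi$ with finitely many values such that
$$
\|\chi\|_2=1,\qquad\|\chi\|\le1,\qquad\mathbb E\chi\chi^\top=I/n .
$$
The 1-norm is admissible, with $\chi$ a random coordinate vector. The identity $x=n\,\mathbb E\langle x,\chi\rangle\chi$ shows that an admissible norm satisfies
$$
\|x\|\le\sqrt n\,\|x\|_2. \tag{4}
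$$
Write
$$
f_H(x)=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle,\qquad \|x\|_H^2=\langle x,Hx\rangle .
$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\|\cdot\|$ be admissible, and let $T$ be even with $6\le T\le c_0n$. For every deterministic method with $N\le nT/600$ queries, there are a unit vector $b$ and a matrix $0\prec H\preceq6I$ for which the following statements hold, with $x_*=H^{-1}b$.*

*(a) We have $\|x_*\|_H^2=3T$, and the output of the method on $f_H$ satisfies*
$$
f_H(\hat x)-f_H(x_*)\ \ge\ \tfrac34T=\tfrac12\big(f_H(0)-f_H(x_*)\big).
$$

*(b) Every $x\in\mathbb R^n$ can be written as $x'+x''$ with*
$$
\|x'\|\le CT^{3/2}\|x\|_H,\qquad\|x'\|_2\le CT\|x\|_H,\qquad\|x''\|_2\le C\|x\|_H .
$$
*For $x=x_*$ one can take $x''=0$.*

Estimate (3) follows quickly. Use the 1-norm, and let $T$ be the least even integer with $T\ge\max\{6,600N/n\}$. Then $T\le C(1+N/n)$, and $T\le c_0n$ in the range of (3). The inequality $\|x\|_p\le\|x\|_1^{2/p-1}\|x\|_2^{2-2/p}$ turns (b) into
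$$
\|x'\|_p\le CT^{1/2+1/p}\|x\|_H,\qquad\|x_*\|_p\le CT^{1+1/p}. \tag{5}
$$
Fix $\tau=R/(CT^{1+1/p})$ in advance, and put $f(x)=\frac L6\tau^2f_H(x/\tau)$. This function belongs to $\mathcal F_p(L,R)$, and a query to $f$ is a query to $f_H$. By (a), the error is at least $L\tau^2T/8\ge cLR^2/T^{1+2/p}$, which is (3).

We now describe the construction behind Theorem 2. Put $\delta=\sqrt{T/n}$, which is small when $c_0$ is small. The vector $b$ is fixed before the first query, so every query amounts to asking for $\langle M,H\rangle$ with some symmetric matrix $M$.

The oracle extends a chain by three orthonormal vectors $a,m,u$ after each batch of about $n/50$ queries. The vector $a$ must be invisible to the last batch, and so it may have a substantial dense part. The vector $u$ cancels this part in the minimizer. The vector $m$ separates $a$ from $u$, because the method may already have measured $a\odot u$. The next lemma supplies such triples.

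**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $1\le T\le n/300$, and suppose that we are given*

- *a subspace $U\subset\mathbb R^n$ with $\dim U\le7T$;*
- *spaces of symmetric matrices $\mathcal N\subset\mathcal M\subset\mathcal N'$ with $\dim\mathcal N'\le8nT$ and $\dim\mathcal M-\dim\mathcal N\le n/50+1$;*
- *a vector $u^-$, a symmetric matrix $X$ and a number $\gamma\in(0,1/3]$.*

*Then there are orthonormal vectors $a,m,u\in U^\perp$ and vectors $g,h$ such that*
$$
\ell_{\mathcal N'}(u)\le C_1\delta^2, \tag{6}
$$
$$
\|P_{\mathcal M}(u^-\odot a)\|_F^2\le C_1\ell_{\mathcal N}(u^-),\qquad
\|P_{\mathcal M}(m\odot(a+u))\|_F^2\le C_1\delta^2, \tag{7}
$$
$$
\langle X,u^-\odot a\rangle=\langle X,m\odot(a+u)\rangle=0, \tag{8}
$$
$$
a+(1-\gamma)m+(1-2\gamma)u=g+h,\qquad\|g\|\le3,\qquad\|h\|_2^2\le C_1\delta^2. \tag{9}
$$

These conclusions remain true if all five vectors change sign.

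Given mutually orthogonal triples $(a_s,m_s,u_s)$ and numbers $\rho_s,\sigma_s$, define the *model matrices*
$$
\bar H_t=2I-a_1a_1^\top-\sum_{s=1}^t\big[\rho_s\,u_{s-1}\odot a_s+m_s\odot(a_s+u_s)\big],\qquad
\bar V_t=[\sigma_1a_1,\dots,\sigma_ta_t].
$$
Here and below $m_0=u_0=0$. When all $\rho_s=1$, the matrix $\bar H_t$ is the usual tridiagonal chain along $a_1,m_1,u_1,a_2,\dots$

The oracle maintains actual matrices $H_t$ and $V_t=[v_1,\dots,v_t]$ close to the model ones. They determine an $n\times t$ matrix $W_t$ and a $t\times t$ matrix $\Lambda_t$ through the linear system
$$
H_tW_t=V_t\Lambda_t,\qquad V_t^\top W_t=I. \tag{10}
$$
Note that $\Lambda_t=W_t^\top H_tW_t$ is symmetric. Let $J_t$ be the symmetric matrix with
$$
z^\top J_tz=\sum_{s=1}^t(z_s-z_{s+1})^2,\qquad z_{t+1}=0 .
$$
The oracle keeps $\Lambda_t$ exactly equal to $J_t/3$.

---

**Algorithm 1. Resisting oracle**

*Parameters:* $k=T/2-2$, $\ \nu=3C_1\delta$, $\ \gamma_t=1/(3(T-t+1))$.

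*Initialization.* Set $U_0=\{0\}$, $\mathcal N_1=\{0\}$, $X_0=X_1=0$ and $\rho_1=\sigma_1=1$. Obtain $a_1,m_1,u_1,g_1,h_1$ from Lemma 2 with $\gamma=\gamma_1$ and all other data zero. Set $b=v_1=a_1$ and $H_1=\bar H_1$.

*For $t=1,\dots,T-1$:*

1. Let $w_t$ be the last column of $W_t$. Let $G_t$ be the span of the eigenvectors of $X_t$ whose eigenvalues exceed $\nu$ in absolute value. Put
$$U_t=U_{t-1}+\operatorname{span}\{a_t,m_t,u_t,v_t,w_t\}+G_t.$$
If $t=k+1$, also add the output $\hat x$ of the method to $U_t$.

2. If $t\le k$, answer the next $\lfloor n/50\rfloor$ queries, or as many as remain, according to $H_t$.

3. Let $\mathcal M_{t+1}$ be spanned by $\mathcal N_t$, the matrices of these queries, and $w_tw_t^\top$. Let $\mathcal N_{t+1}$ be spanned by $\mathcal M_{t+1}$ and all $x\odot y$ with $x\in U_t$, $y\in\mathbb R^n$.

4. Obtain $a_{t+1},m_{t+1},u_{t+1},g_{t+1},h_{t+1}$ from Lemma 2 with the data $U_t,\ \mathcal N_t\subset\mathcal M_{t+1}\subset\mathcal N_{t+1},\ u_t,\ X_{t-1},\ \gamma_{t+1}$. Choose their common sign so that $\langle h_{t+1},h_1+\dots+h_t\rangle\le0$.

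5. For a parameter $\rho_{t+1}\in[1/2,2]$ put
$$\Gamma=\rho_{t+1}\,u_t\odot a_{t+1}+m_{t+1}\odot(a_{t+1}+u_{t+1}),\qquad D=P_{\mathcal M_{t+1}}\Gamma,\qquad\Delta=\Gamma-D,$$
$$H_{t+1}=H_t-\Delta,\quad X_{t+1}=X_{t-1}+D,\quad v_{t+1}=3\Delta w_t,\quad\sigma_{t+1}=3\rho_{t+1}\langle u_t,w_t\rangle.$$

6. Choose $\rho_{t+1}$ so that the last diagonal entry of $\Lambda_{t+1}$ equals $2/3$.

*Return* $H=H_T$.

---

Since $k\lfloor n/50\rfloor\ge (T/6)(n/100)\ge N$, the output $\hat x$ is known when step 1 needs it. Each $\Delta$ is orthogonal to the matrices of all earlier queries. Hence every answer given by the oracle is also the correct answer for the final matrix $H$.

The matrices $X_t$ accumulate the corrections $D$, separately for even and odd indices. Thus
$$
H_t=\bar H_t+X_t+X_{t-1}. \tag{11}
$$
Let $W^0$ be the matrix with columns
$$
\tfrac13m_{s-1}+\tfrac23u_{s-1}+a_s+\tfrac23m_s+\tfrac13u_s,\qquad s=1,\dots,T.
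$$
These are the piecewise linear hat functions on the chain.

**Lemma 3.** *If $c_0$ is small enough, every step of Algorithm 1 can be carried out, and system (10) always has a unique solution. Moreover, $\Lambda_T=J_T/3$, $\ v_t\perp U_{t-2}$ for $2\le t\le T$, $\ \sigma_t\in[1/4,4]$ for all $t$, and*
$$
\|H_T-\bar H_T\|_{\rm op}+\|V_T-\bar V_T\|_{\rm op}+\|W_T-W^0\|_{\rm op}\le C\delta .
$$

The size $\delta=\sqrt{T/n}$ is exactly what is needed. By (4), a relative Euclidean error $\delta$ costs a factor $\sqrt T$ in the 1-norm, and so does a vector with $T$ coordinates of equal size.

## 5. Strong convexity and other consequences

For functions that are $\mu$-strongly convex in the $p$-norm, a hypothesis discussed in [1] is that
$$
O\big(n^{1/2+1/q}\sqrt\kappa\,\ln n\big),\qquad\kappa=L/\mu,
$$
queries suffice to reduce the gap by a constant factor. For randomized methods on $\mathbb R^n$ this follows from (2), since $\|x_*\|_p^2\le2(f(0)-f(x_*))/\mu$. For deterministic methods and $p<2$ it is false. Note that $\kappa\ge n^{2/p-1}$ always holds.

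**Corollary 1.** *Let $1\le p\le2$, $n\ge n_0$ and $\kappa\ge Cn^{2/p-1}$. Suppose that a deterministic method guarantees $f(\hat x)-f(x_*)\le\frac14(f(0)-f(x_*))$ for all quadratics that are $L$-smooth in the 2-norm and $\mu$-strongly convex in the $p$-norm. Then*
$$
N\ge c\,n\min\{n,\kappa^{p/(p+2)}\}.
$$

Indeed, Theorem 2(b) and (5) give
$$
\|x\|_p^2\le C'\big(T^{1+2/p}+n^{2/p-1}\big)\|x\|_H^2
$$
with an absolute constant $C'$. Let $T$ be the largest even integer with $T\le c_0n$ and $12C'T^{1+2/p}\le\kappa$. If $n_0$ and $C$ are large, then $T\ge6$ and the function $\frac L6f_H$ belongs to the class. Theorem 2(a) forces $N>nT/600$.

For $p=1$ and $\kappa=Cn$, the smallest possible order, the comparison is again $\Omega(n^{4/3})$ against $O(n\ln n)$.

**Corollary 2.** *Let the Euclidean unit ball be the ellipsoid of least volume containing the unit ball of a norm $\|\cdot\|$. For $n\ge n_0$ and $N\le cn^2$, every deterministic method has error at least $cLR^2/(1+N/n)^3$ on some $L$-smooth convex quadratic with $\|x_*\|\le R$.*

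By John's theorem [15], the contact points of the two balls carry a finitely supported probability measure with second moment $I/n$. The norm is therefore admissible. Theorem 2 gives $\|x_*\|\le CT^2$, and we scale as in Section 4.

The lower bound (3) also extends in three directions.

*Other oracles.* The restriction of a quadratic to a line is determined by three queries. Hence (3) holds, with other constants, for methods that use exact line searches, comparisons of values, or directional derivatives of any order.

*Constraints.* The global minimizer of the hard function lies in the $p$-ball of radius $R$. Hence (3) holds for minimization over this ball, even under the condition $\nabla f(x_*)=0$ imposed in [1].

*Few random seeds.* Suppose that a method has $S$ possible seeds and that, on every function in the class, at least one seed gives accuracy $\varepsilon$ within $N$ queries. Running all seeds and comparing the outputs is a deterministic method. For $n\ge n_0$ and $K\ge C$, estimate (3) then gives $S(N+1)\ge cn\min\{n,K^{p/(p+2)}\}$.

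## 6. Conclusion

We have determined the deterministic complexity of directional search for Euclidean-smooth convex functions with a solution bounded in the $p$-norm, $1\le p\le2$, for large $n$ and budgets up to $cn^2$. The answer is sharp up to constants depending on $p$ for quadratics, and up to logarithms in general. For quadratics the range of budgets is of the largest possible order, because $O(n^2)$ queries determine the function. Within this range, the polynomial advantage of ACDS over full-gradient methods requires randomness.

The minimizers constructed here have a small ratio of 1-norm to 2-norm, but they need not be exactly sparse. Exactly sparse solutions and nonsmooth objectives are not treated.

## APPENDIX

**Proof of Lemma 1.** For a linear map $\Phi$ from $\mathbb R^n$ to a Euclidean space,
$$
\mathbb E\|\Phi y\|^2=\operatorname{tr}(\Phi^*\Phi\,\mathbb Eyy^\top)\le\frac An\sum_i\|\Phi e_i\|^2 .
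$$
Taking $\Phi y=P_{\mathcal N}(u\odot y)$ gives the first inequality. Apply it with $u=e_j$ and average over $j$:
$$
\mathbb E\,\ell_{\mathcal N}(y)\le\frac A{n^2}\sum_{i,j}\|P_{\mathcal N}(e_i\odot e_j)\|_F^2 .
$$
For symmetric $M$ with $\|M\|_F=1$ we have $\sum_{i,j}\langle M,e_i\odot e_j\rangle^2=4$. Summing over an orthonormal basis of $\mathcal N$ gives the second inequality. ∎

**Proof of Lemma 2.** We draw the triple at random and show that some outcome works. In this proof, "spread" means $A$-spread with an absolute constant $A$. This property is preserved by fixed orthogonal projections, by multiplication by bounded random scalars, by adding two vectors, and by conditioning on an event of probability at least $1/2$.

If a subspace $E$ has codimension at most $n/20$, then $\mathbb E\|P_{E^\perp}\chi\|_2^2\le1/20$. Markov's inequality gives
$$
\mathbb P\{\|P_E\chi\|_2^2\ge9/10\}\ge1/2. \tag{A.1}
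$$

*Choice of $a$ and $u$.* Let $F$ consist of those $x\in U^\perp$ for which $u^-\odot x$ is orthogonal to $X$ and to $\mathcal M\cap\mathcal N^\perp$. Its codimension in $\mathbb R^n$ is at most $7T+n/50+2\le n/20$. Draw $\chi$ conditioned on $\|P_F\chi\|_2^2\ge9/10$, and put
$$
\xi=\frac{P_{U^\perp}\chi}{\|P_{U^\perp}\chi\|_2},\qquad
\zeta=\frac{P_F\chi}{\|P_F\chi\|_2},\qquad
\beta=\sqrt{1+(1-2\gamma)^2}.
$$
We have $\beta^2\in[10/9,2]$ and $\langle\xi,\zeta\rangle\ge\sqrt{9/10}$. Hence $\alpha=1/(\beta\langle\xi,\zeta\rangle)$ lies in $(0,1]$. Draw $y$ uniformly from the unit sphere of $F\cap\zeta^\perp$, and set
$$
a=\alpha\zeta+\sqrt{1-\alpha^2}\,y,\qquad u=\frac{\beta\xi-a}{1-2\gamma}.
$$
Since $P_F\xi$ is parallel to $\zeta$, we have $y\perp\xi$, and so $\langle a,\xi\rangle=1/\beta$. It follows that $a\in F$ and $u\in U^\perp$ are orthonormal. The vectors $\xi,\zeta,y$ are spread and $1-2\gamma\ge1/3$. Therefore $a$, $u$ and $a+u$ are spread.

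*Choice of $m$.* Let $E$ be the orthogonal complement of $U+\operatorname{span}\{a,u,X(a+u)\}$. Its codimension is at most $7T+3\le n/20$. Draw a new copy $\chi'$ conditioned on $\|P_E\chi'\|_2^2\ge9/10$, and put $m=P_E\chi'/\|P_E\chi'\|_2$. By (A.1), the vector $m$ is spread conditionally on $(a,u)$. The triple is orthonormal, and (8) holds by the definitions of $F$ and $E$.

*The estimates.* The left side of the identity in (9) equals $\beta\xi+(1-\gamma)m$. This is $g+h$ for
$$
g=\frac{\beta\chi}{\|P_{U^\perp}\chi\|_2}+\frac{(1-\gamma)\chi'}{\|P_E\chi'\|_2},\qquad
h=-\frac{\beta P_U\chi}{\|P_{U^\perp}\chi\|_2}-\frac{(1-\gamma)P_{E^\perp}\chi'}{\|P_E\chi'\|_2}.
$$
Here $\|g\|\le(\sqrt2+1)\sqrt{10/9}<3$. The spaces $U$ and $E^\perp$ have dimension $O(T)$, so $\mathbb E\|h\|_2^2\le C\delta^2$.

Since $a\in F$, we have $P_{\mathcal M}(u^-\odot a)=P_{\mathcal N}(u^-\odot a)$. Lemma 1 now gives
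$$
\mathbb E\|P_{\mathcal M}(u^-\odot a)\|_F^2\le C\ell_{\mathcal N}(u^-),\qquad\mathbb E\,\ell_{\mathcal N'}(u)\le C\delta^2,
$$
$$
\mathbb E\|P_{\mathcal M}(m\odot(a+u))\|_F^2\le C\,\mathbb E\,\ell_{\mathcal M}(a+u)\le C\delta^2 .
$$
By Markov's inequality, with positive probability none of these four nonnegative variables exceeds five times its mean. Such an outcome satisfies (6)–(9). ∎

**Proof of Lemma 3.** *Step 1: the model system.* Put
$$
B_t=\begin{pmatrix}H_t&V_t\\V_t^\top&0\end{pmatrix},\qquad
\bar B_t=\begin{pmatrix}\bar H_t&\bar V_t\\\bar V_t^\top&0\end{pmatrix}.
$$
System (10) says that $B_t\binom{W_t}{-\Lambda_t}=\binom0I$.

Suppose that all $\rho_s\in[1/2,2]$ and $\sigma_s\in[1/4,4]$. Row sums in the basis of the chain give $\|\bar H_t\|_{\rm op}\le5$. The compression of $\bar H_t$ to $\{a_1,\dots,a_t\}^\perp$ is a direct sum of $2I$ and blocks $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Hence
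$$
\langle y,\bar H_ty\rangle\ge\|y\|_2^2\qquad\text{for }y\perp a_1,\dots,a_t. \tag{A.2}
$$
Consider a linear system with matrix $\bar B_t$ and unknowns $(x,\lambda)$. Its second block determines the component of $x$ along the $a_s$. By (A.2), the projection of the first block onto $\{a_1,\dots,a_t\}^\perp$ then determines the rest of $x$. The remaining equations determine $\lambda$. Each operation has bounded norm, so $\|\bar B_t^{-1}\|_{\rm op}\le C_2$ for an absolute constant $C_2\ge1$.

Substitution shows that the solution $(\bar W_t,\bar\Lambda_t)$ of the model version of (10) has columns and diagonal entries
$$
\bar w_s=\frac1{\sigma_s}\Big[\rho_s\big(\tfrac13m_{s-1}+\tfrac23u_{s-1}\big)+a_s+\tfrac23m_s+\tfrac13u_s\Big],\qquad
(\bar\Lambda_t)_{ss}=\frac{4-2\rho_s^2}{3\sigma_s^2}\quad(s\ge2). \tag{A.3}
$$
The formula for $\bar w_s$ also holds for $s=1$, and $(\bar\Lambda_t)_{11}=1/3$.

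*Step 2: the induction hypotheses.* Put $\omega=32C_2^3\nu=O(\delta)$. Choose $c_0\le1/300$ so small that $\omega\le1/200$. Write $\eta_s=v_s-\sigma_sa_s$, and let subspaces with nonpositive index be zero. We prove the following statements by induction on $s$.

- (I1) $\ell_{\mathcal N_s}(u_s)\le C_1\delta^2$.
- (I2) $X_s\in\mathcal N_s$, $\ \|X_s\|_{\rm op}\le2\nu$, $\ \|X_s\|_F^2\le s\nu^2/2$, and $G_{s-2}\subset G_s$.
- (I3) $\|\eta_s\|_2\le6C_2\nu$ and $\eta_s\perp U_{s-2}$.
- (I4) $\|B_s^{-1}\|_{\rm op}\le2C_2$, $\ \|B_s^{-1}-\bar B_s^{-1}\|_{\rm op}\le\omega$, $\ W_s=[w_1,\dots,w_s]$, and $\Lambda_s=J_s/3$.
- (I5) $\rho_s\in[1/2,2]$, $\ \sigma_s>0$, and $|\sigma_s^2-1|\le20\omega$.

They hold for $s=1$. Assume that they hold for all $s\le t$.

By (I2), $\dim G_s\le s/2$ and $G_1+\dots+G_t=G_{t-1}+G_t$. Thus $\dim U_t\le6t+1\le7T$. The space $\mathcal N_{t+1}$ is spanned by at most $N$ query matrices and the matrices $x\odot y$ with $x\in U_t$. Its dimension is therefore at most $8nT$. So Lemma 2 applies in step 4 of the algorithm, and (6) gives (I1) for $t+1$.

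*Step 3: the corrections stay small.* Everything in Steps 3 and 4 holds for every $\rho_{t+1}\in[1/2,2]$. From (7) and (I1),
$$
\|D\|_F\le2C_1\delta+\sqrt{C_1}\,\delta\le\nu .
$$
The matrix $\Delta$ is orthogonal to $\mathcal M_{t+1}$. This space contains $w_tw_t^\top$ and all $x\odot y$ with $x\in U_{t-1}$. Also, $\Gamma$ vanishes on $U_{t-1}$, because $u_t$ and the new triple are orthogonal to $U_{t-1}$. Consequently,
$$
\Delta x=Dx=0\quad(x\in U_{t-1}),\qquad\langle w_t,\Delta w_t\rangle=0. \tag{A.4}
$$

Since $X_{t-1}\in\mathcal M_{t+1}$, equation (8) gives $\langle X_{t-1},D\rangle=\langle X_{t-1},\Gamma\rangle=0$. Hence $X_{t+1}\in\mathcal N_{t+1}$ and $\|X_{t+1}\|_F^2\le(t+1)\nu^2/2$.

By (A.4), the matrices $X_{t+1}$ and $X_{t-1}$ agree on $G_{t-1}\subset U_{t-1}$. So $G_{t-1}$ is invariant under $X_{t+1}$ and is contained in $G_{t+1}$. On $G_{t-1}$, the norm of $X_{t+1}$ is at most $2\nu$ by induction. On $G_{t-1}^\perp$, it is at most $\nu+\|D\|_{\rm op}\le2\nu$. This proves (I2).

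The new triple is orthogonal to $w_t$, so $3\Gamma w_t=\sigma_{t+1}a_{t+1}$. Therefore $\eta_{t+1}=-3Dw_t$. Now $\|w_t\|_2\le2C_2$ and (A.4) give (I3).

Put $\theta=3\langle u_t,w_t\rangle$. By (A.3), (I4) and (I5),
$$
|\theta-1/\sigma_t|\le3\omega,\qquad\theta\in[0.9,1.1]. \tag{A.5}
$$
Thus $\sigma_{t+1}=\rho_{t+1}\theta\in[1/4,4]$, and Step 1 applies to $\bar B_{t+1}$.

We have $\eta_s\in U_s$ for $s\le t$. By (I3), vectors $\eta_s$ whose indices have the same parity are orthogonal. Hence $\|V_{t+1}-\bar V_{t+1}\|_{\rm op}\le12C_2\nu$. Together with (11) and (I2), this gives
$$
\|B_{t+1}-\bar B_{t+1}\|_{\rm op}\le16C_2\nu\le\frac1{2C_2}.
$$
The Neumann series shows that $B_{t+1}$ is invertible and satisfies both norm bounds in (I4).

*Step 4: the tridiagonal form is exact.* By (A.4), $\langle v_{t+1},w_s\rangle=3\langle w_t,\Delta w_s\rangle=0$ for all $s\le t$. Moreover,
$$
H_{t+1}w_s=H_tw_s\quad(s<t),\qquad H_{t+1}w_t=H_tw_t-\tfrac13v_{t+1}.
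$$
The solution of (10) is unique. Therefore $w_1,\dots,w_t$ are the first $t$ columns of $W_{t+1}$, and the first $t$ columns of $\Lambda_{t+1}$ are those of $J_{t+1}/3$. By symmetry, only the last diagonal entry of $\Lambda_{t+1}$ remains to be fixed.

*Step 5: the choice of $\rho_{t+1}$.* Denote this entry by $\varphi(\rho_{t+1})$. It is continuous on $[1/2,2]$, since $B_{t+1}$ is invertible there and depends continuously on $\rho_{t+1}$. By (A.3),
$$
\Big|\varphi(\rho)-\frac{4-2\rho^2}{3\rho^2\theta^2}\Big|\le\omega .
$$
Hence $\varphi(1/2)>3$ and $\varphi(2)<0$. Some $\rho_{t+1}$ therefore gives $\varphi=2/3$, which completes (I4).

For this value, $|2\sigma_{t+1}^{-2}-\theta^{-2}-1|\le\frac32\omega$. By (A.5), $|\theta^{-2}-\sigma_t^2|\le8.5\,\omega$. Thus $\sigma_{t+1}^2=2/(1+\sigma_t^2+r)$ for some $r$ with $|r|\le10\omega$, and
$$
|\sigma_{t+1}^2-1|\le\frac{|\sigma_t^2-1|+10\omega}{1.8}\le20\omega .
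$$
This proves (I5) and closes the induction.

*Step 6: conclusion.* Both $a_t$ and $\eta_t$ are orthogonal to $U_{t-2}$, and hence so is $v_t$. The bounds for $H_T$ and $V_T$ were obtained in Step 3, and (I4) gives $\|W_T-\bar W_T\|_{\rm op}\le\omega$.

By (I5) and (A.5), all $\sigma_s$ and $\rho_s$ equal $1+O(\delta)$. So the columns of $\bar W_T-W^0$ have norm $O(\delta)$. Those whose indices have the same parity are orthogonal, which gives $\|\bar W_T-W^0\|_{\rm op}=O(\delta)$. ∎

**Proof of Theorem 2.** Run Algorithm 1 and drop the index $T$ from the matrices. By Lemma 3, $\|H\|_{\rm op}\le5+C\delta\le6$ if $c_0$ is small.

*Positive definiteness.* Let $V^\top y=0$. Then $\|\bar V^\top y\|_2\le C\delta\|y\|_2$, so the component of $y$ along $a_1,\dots,a_T$ has norm at most $C\delta\|y\|_2$. By (A.2) and Lemma 3,
$$
\langle y,Hy\rangle\ge(1-C\delta)\|y\|_2^2\ge\tfrac12\|y\|_2^2 .
$$
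For arbitrary $x$, put $z=V^\top x$ and $y=x-Wz$. Then $V^\top y=0$, and (10) gives $\langle y,HWz\rangle=0$. Write $d_t=z_t-z_{t+1}$, with $z_{T+1}=0$. Since $W^\top HW=J/3$,
$$
\langle x,Hx\rangle\ \ge\ \tfrac13\|d\|_2^2+\tfrac12\|y\|_2^2. \tag{A.6}
$$
In particular, $H\succ0$.

*Part (a).* The vector $z^*$ with $z_t^*=3(T-t+1)$ satisfies $Jz^*/3=e_1$. Therefore $HWz^*=v_1=b$, and
$$
x_*=Wz^*,\qquad\|x_*\|_H^2=\langle b,x_*\rangle=z_1^*=3T .
$$
Take $s=k+3$, so that $T-s+1=T/2$. Since $\hat x\in U_{k+1}$, Lemma 3 gives $\langle v_s,\hat x\rangle=0$. For $x=x_*-\hat x$ we thus have $d_s+\dots+d_T=z_s=3T/2$. The Cauchy–Schwarz inequality gives $\|d\|_2^2\ge9T/2$. By (A.6),
$$
f_H(\hat x)-f_H(x_*)=\tfrac12\|x_*-\hat x\|_H^2\ge\tfrac34T .
$$

*Part (b).* The definition of $W^0$ and identity (9) give
$$
W^0z=\sum_t\Big[z_ta_t+\big(z_t-\tfrac13d_t\big)m_t+\big(z_t-\tfrac23d_t\big)u_t\Big]
=\sum_tz_t(g_t+h_t)+\sum_t\big(\gamma_tz_t-\tfrac13d_t\big)(m_t+2u_t).
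$$
Accordingly, $x=x'+x''$ with
$$
x'=\sum_tz_t(g_t+h_t)+(W-W^0)z,\qquad
x''=y+\sum_t\big(\gamma_tz_t-\tfrac13d_t\big)(m_t+2u_t).
$$
For $x=x_*$ we have $y=0$ and $\gamma_tz_t=d_t/3=1$, so $x''=0$.

In general, $3\gamma_tz_t$ is the arithmetic mean of $d_t,\dots,d_T$. Hardy's inequality [16, Theorem 326] bounds the sum of squares of these means by $4\|d\|_2^2$. The vectors $m_t+2u_t$ are orthogonal, so (A.6) gives $\|x''\|_2\le C\|x\|_H$.

To estimate $x'$, note that $|z_t|\le\|d\|_1\le\sqrt T\|d\|_2$. Hence
$$
\|z\|_2\le T\|d\|_2,\qquad\|z\|_1\le T^{3/2}\|d\|_2 .
$$
The vectors $g_t+h_t$ are orthogonal and have Euclidean norm at most $\sqrt3$. It follows that $\|x'\|_2\le C\|z\|_2\le CT\|d\|_2$.

The choice of signs in step 4 of the algorithm gives $\|h_1+\dots+h_t\|_2^2\le C_1T\delta^2$ for every $t$. Summation by parts yields
$$
\Big\|\sum_tz_th_t\Big\|_2=\Big\|\sum_td_t(h_1+\dots+h_t)\Big\|_2\le CT\delta\|d\|_2 .
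$$
The same bound holds for $\|(W-W^0)z\|_2$ by Lemma 3. Using (4) and $\sqrt n\,\delta=\sqrt T$, we obtain
$$
\|x'\|\le3\|z\|_1+C\sqrt n\,T\delta\|d\|_2\le CT^{3/2}\|d\|_2 .
$$
Finally, $\|d\|_2\le\sqrt3\,\|x\|_H$ by (A.6). ∎
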